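# A Zero–One Law for Belief Propagation with Bounded Quantum Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) optimally decodes the root bit of a tree code on the pure-state channel. Brandsen, Mandal, and Pfister extended it to mixed-state channels and exhibited a gap of about 0.003 to the Helstrom success probability. They asked how large the gap can be and whether another extension is optimal. We answer both questions for decoders that make one pass from the leaves to the root, using $q$ qubits per edge and unlimited classical information.

Every finite-dimensional binary-input channel falls into one of two cases. If it is classical or a heralded mixture of pure-state channels, then $q=1$ is optimal on all trees. Otherwise, for each $q$, there are tree codes on which the Helstrom success probability is arbitrarily close to 1, while no such decoder does appreciably better than $1/2$. These codes have hidden bits. When all bits are transmitted, $1/2$ is replaced by the success probability obtained from the root's own output.

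Finally, consider any symmetric qubit channel that is neither classical nor pure, and decoders whose classical messages also travel only toward the root. We show that codes with hidden bits and length $\mathrm{poly}(q)$ achieve the values $1$ and $1/2$ to within $2^{-q}$.

## I. Introduction

Belief propagation (BP) computes exact marginals on a tree by passing one number along each edge [1], [2]. For classical-quantum (CQ) channels, Renes showed that one qubit and some classical data can play the same role, provided that the channel outputs are pure [3]. His algorithm, BPQM, was later proved block optimal and made efficient [4]. On pure-state channels, it now covers trellis codes [5], larger alphabets [6], and random LDPC codes [7].

Much less is known for mixed outputs. Brandsen, Mandal, and Pfister introduced paired-measurement BPQM (PMBPQM) for binary-input symmetric CQ (BSCQ) channels [8], and it has since been applied to polar codes [9]. PMBPQM is optimal for classical and pure-state channels, and it was nearly optimal in the experiments of [8].

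To our knowledge, the strongest previous limitation is [8, Lemma 13]. It gives a three-qubit example where a class of binary-outcome local measurements succeeds with probability 0.7388, against 0.7415 for the Helstrom measurement. That paper asks for the worst-case gap, and whether some extension of BPQM is optimal on general BSCQ channels.

In this work, we show that the worst-case gap is $1/2$, the largest possible value. This holds for every fixed message size and for every channel outside the two families where optimality was known (Theorem 3). The decoder may know the whole code, use arbitrary operations at each node, and publish all measurement outcomes. For symmetric qubit channels and decoders without such feedback, the gap persists even when messages contain a fixed small power of the code length in qubits (Theorem 4).

Both proofs find a subtree whose output cannot be compressed without loss, and then amplify that loss. We use monotone metrics [10], their relation to reversibility [11], [12], and the Koashi–Imoto theorem [13]. The amplification borrows from Valiant's formulas [14], XOR lemmas for interactive systems [15], and polarization [16]–[18]. A related classical result shows that finite-alphabet messages cannot reach the reconstruction threshold on trees [19]. In our model, classical messages are free.

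## II. Notation

### A. Classical-Quantum Channels

A channel $V$ maps a uniform bit $z$ to a finite-dimensional density matrix $V_z=\sigma_V+(-1)^z\delta_V$. It is BSCQ if $V_1=UV_0U$ for a unitary $U$ with $U^2=\mathbb I$. Bit-node and check-node combining are given by
$$[V\circledast V']_z=V_z\otimes V'_z,\qquad [V\boxplus V']_z=\sigma_V\otimes\sigma_{V'}+(-1)^z\delta_V\otimes\delta_{V'}.$$

We write $F=\|\sqrt{V_0}\sqrt{V_1}\|_1$ for the fidelity, $t=\|\delta_V\|_1$ for the trace distance, and $I$ for the Holevo information in bits. The Helstrom success probability is $P_{\rm H}=(1+t)/2$. The fidelity is multiplicative under $\circledast$, and $t$ is multiplicative under $\boxplus$. By [20] and [16],
$$1-F\le t\le\sqrt{1-F^2},\qquad \log_2\frac2{1+F}\le I\le\sqrt{1-F^2}.\tag{1}$$
The Bures metric $d_{\rm B}$ is defined by $d_{\rm B}^2=2-2F$. Its square is jointly convex and subadditive on tensor products.

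### B. Tree Codes and Decoders

**Definition 1.** A *tree code* is a rooted tree whose internal nodes are bit nodes or check nodes. The root has a uniform binary value. A bit node copies its value to its children. A check node gives its children uniform values whose parity equals its own value. The leaf values are sent through $W$, and their number is the length of the code.

We identify a tree with its channel from the root value to the outputs. The tree is *unpunctured* if the root is a bit node, every bit node has a leaf child, and no two check nodes are adjacent. This describes a Tanner tree in which all bits are transmitted. Other trees have hidden bits, as in the decoding of polar codes.

**Definition 2.** A *$q$-channel* is a quantum operation whose output consists of $q$ qubits and a finite classical register of any size. A *$q$-decoder* visits each node once, after its children. It applies a $q$-channel to the messages of the children, or to the channel output at a leaf. At the root, it guesses the root value.

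The operation at a node may depend on the whole code and on the classical outcomes in that node's subtree. The best success probability is denoted by $P_q$. With *feedback*, the next node and its operation may depend on all previous outcomes. The best success probability is then denoted by $P_q^{\rm fb}$.

PMBPQM is a 1-decoder, and feedback provides the adaptivity considered in [8, Lemma 13].

### C. Main Results

**Theorem 3.** *Let $W$ be a binary-input CQ channel.*

*(a) If $W_0W_1=W_1W_0$ or $W_0^2W_1=W_0W_1^2$, then $P_1(T)=P_{\rm H}(T)$ for every tree code $T$.*

*(b) Otherwise, for every $q\ge0$ and $\varepsilon>0$, there are a tree code $T$ and an unpunctured tree code $T'$ such that*
$$P_{\rm H}(T),\,P_{\rm H}(T')\ge1-\varepsilon,\qquad P_q^{\rm fb}(T)\le\tfrac12+\varepsilon,\qquad P_q^{\rm fb}(T')\le P_{\rm H}(W)+\varepsilon .$$

The second identity in (a) describes heralded mixtures of pure-state channels, and the optimality in (a) is due to [2], [3]. Both upper bounds in (b) are tight, because a decoder can guess or measure the root's own output.

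**Theorem 4.** *Let $W$ be a qubit BSCQ channel whose outputs are mixed and do not commute. There is a constant $C_W$ such that, for every $q\ge2$, some tree code $T$ of length at most $q^{C_W}$ satisfies*
$$P_{\rm H}(T)\ge1-2^{-q},\qquad P_q(T)\le\tfrac12+2^{-q}.$$

For a code of length $n$, messages of $n$ qubits always suffice. Thus, the worst-case message size is $n^{\Theta(1)}$.

## III. Information Lost in a Quantum Message

**Definition 5.** Let $\tau\succeq0$, and let $B$ be Hermitian and supported on the support of $\tau$. Work in an eigenbasis of $\tau$ on that support. The *spectral measure* $\mu$ of $(\tau,B)$ places mass $|B_{ab}|^2/\sqrt{\tau_a\tau_b}$ at the *frequency* $\log(\tau_a/\tau_b)$, for each $a,b$. The *profile* of the pair is
$$f(u)=\sum_{a,b}\frac{|B_{ab}|^2}{e^{u/2}\tau_b+e^{-u/2}\tau_a}=\int\frac{\mu(d\omega)}{2\cosh\frac{\omega-u}2}.$$
We also define
$$\kappa=\mu(\mathbb R)=\frac1\pi\int f(u)\,du=\mathrm{Tr}[B\tau^{-1/2}B\tau^{-1/2}],\qquad \chi=2f(0)\le\kappa .$$
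For a channel $V$, these quantities refer to $(\sigma_V,\delta_V)$.

The measure $\mu$ is symmetric, scales linearly with the pair, adds over direct sums, and convolves under tensor products. In particular, $\kappa$ is multiplicative under $\boxplus$.

The quantity $\chi$ is the maximum of $\sum_y(\mathrm{Tr}\,E_yB)^2/\mathrm{Tr}\,E_y\tau$ over measurements $\{E_y\}$ [21]. The fidelity is the minimum of the measured fidelity [20]. Hence, the elementary classical inequalities give
$$\tfrac12\chi(V)\le1-F(V)\le\chi(V),\qquad d_{\rm B}^2(\tau+B,\tau)\le\chi(\tau,B).\tag{2}$$

The next lemma is a form of standard reversibility arguments [11], [12].

**Lemma 6.** *Let $\Lambda$ be a quantum operation with Stinespring isometry $J$, and let $f^\Lambda,\kappa^\Lambda$ refer to $(\Lambda\tau,\Lambda B)$. Let $X_u$ solve $B=e^{u/2}X_u\tau+e^{-u/2}\tau X_u$. Then*
$$f(u)-f^\Lambda(u)=\min_{X'}\Big\{e^{u/2}\|(X'J-JX_u)\tau^{1/2}\|_2^2+e^{-u/2}\|(X'^\dagger J-JX_u^\dagger)\tau^{1/2}\|_2^2\Big\},\tag{3}$$
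*where $X'$ acts on the output of $\Lambda$. Moreover, the Petz map $\mathcal R$ of $\Lambda$ at $\tau$ satisfies $\mathcal R\Lambda\tau=\tau$ and*
$$\kappa(\tau,B-\mathcal R\Lambda B)\le\kappa-\kappa^\Lambda.\tag{4}$$

*Proof:* By expanding the squares, we see that the expression in braces equals $f(u)$ minus
$$2\,\mathrm{Re}\,\mathrm{Tr}[X'^\dagger\Lambda B]-e^{u/2}\mathrm{Tr}[X'^\dagger X'\Lambda\tau]-e^{-u/2}\mathrm{Tr}[X'X'^\dagger\Lambda\tau].$$
Entrywise maximization of this quantity gives $f^\Lambda(u)$, which proves (3).

It follows that $\Lambda$ is a contraction for the inner products associated with $\kappa$. Its adjoint for these inner products is the Petz map
$$\mathcal R(Y)=\tau^{1/2}\Lambda^\dagger\big((\Lambda\tau)^{-1/2}Y(\Lambda\tau)^{-1/2}\big)\tau^{1/2}.$$
Thus $0\le1-\mathcal R\Lambda\le1$, and (4) follows from $(1-\mathcal R\Lambda)^2\le1-\mathcal R\Lambda$. ∎

## IV. Results for General CQ Channels

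### A. Channels That Cannot Be Compressed

We restrict each channel $V$ to the support of $\sigma_V$. This space is an orthogonal sum of *blocks*, meaning minimal subspaces invariant under $V_0$ and $V_1$. Let $\Pi_z$ be the support projection of $V_z$. We call $V$ *tame* if $V_z$ commutes with $\Pi_zV_{1-z}^k\Pi_z$ for both $z$ and all $k\ge1$.

**Lemma 7.** *If $W_0^2W_1=W_0W_1^2$, then $W$ is equivalent to a heralded mixture of pure-state channels. If $W$ satisfies neither identity in Theorem 3(a), then $W$ or $W\boxplus W$ is not tame.*

*Proof:* Let $P_a$ and $Q_b$ be the eigenprojections of $W_0$ and $W_1$ for eigenvalues $a,b>0$. By Vandermonde inversion, tameness is equivalent to
$$P_aQ_bP_{a'}=0\quad(a\ne a'),\qquad Q_bP_aQ_{b'}=0\quad(b\ne b').$$

Suppose $W$ is tame. Then the operators $\Pi_0Q_b\Pi_0$ commute with $W_0$ and have pairwise zero products. In a block where $W_0\neq0$, choose a common eigenvector $v$ of all these operators in the range of $W_0$. At most one $b$ has $Q_bv\ne0$, and $\mathrm{span}\{v,Q_bv\}$ is invariant. Blocks where $W_0=0$ are one-dimensional.

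Therefore, on every block, the outputs have the form
$$\big(a|\psi_0\rangle\langle\psi_0|,\ b|\psi_1\rangle\langle\psi_1|\big),\qquad a,b\ge0 .$$
A two-dimensional block has $ab>0$ and $0<|\langle\psi_0|\psi_1\rangle|<1$.

The identity $W_0^2W_1=W_0W_1^2$ says that $P_aQ_b=0$ unless $a=b$. It implies tameness, and it forces $a=b$ on every block with $ab>0$. The remaining blocks reveal the input, and their total probability does not depend on the input. This proves the first claim.

Now suppose that $W$ is tame but satisfies neither identity. Then it has a two-dimensional block, and it has a block with distinct positive weights.

Assume first that some two-dimensional block has $a\ne b$, and choose phases so that $x=\langle\psi_0|\psi_1\rangle>0$. On the product of this block with itself, $V=W\boxplus W$ has
$$V_0\propto a^2|\psi_0\psi_0\rangle\langle\psi_0\psi_0|+b^2|\psi_1\psi_1\rangle\langle\psi_1\psi_1|.$$
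Here $\Pi_0V_1\Pi_0$ is a positive multiple of $|y\rangle\langle y|$, where $y=\psi_0\psi_0+\psi_1\psi_1$. Since $V_0y\propto(1+x^2)(a^2\psi_0\psi_0+b^2\psi_1\psi_1)$, these operators do not commute.

Otherwise, combine a two-dimensional block with a one-dimensional block having positive weights $a'\ne b'$. The resulting outputs are invertible. Their commutator is a nonzero multiple of $(a'^2-b'^2)\big[|\psi_0\rangle\langle\psi_0|,|\psi_1\rangle\langle\psi_1|\big]$. In both cases, $V$ is not tame. ∎

**Lemma 8.** *In case (b) of Theorem 3, for every $q$ there are an unpunctured tree $G$ and a number $0<\kappa_*<\kappa(G)$ such that $\kappa(\Lambda G)\le\kappa_*$ for all $q$-channels $\Lambda$.*

*Proof:* Choose $V\in\{W,W\boxplus W\}$ that is not tame, and let $G=W\circledast V^{\circledast n}$. Without loss of generality, $K=\Pi_0V_1^k\Pi_0$ does not commute with $V_0$. Then $K_s=V_0^{is}KV_0^{-is}$ takes infinitely many values. Put $D=2^q$ and choose $D+1$ distinct values $K_{s_j}$.

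The same construction applied to $G$ gives
$$\hat K_j=K'_{s_j}\otimes K_{s_j}^{\otimes n},$$
where $K'_s$ comes from $W$ and is nonzero because $W_0W_1\ne0$. The operators $\hat K_j$ are positive, and they are unitarily conjugate within each block of $G$.

Suppose the output space is an orthogonal sum of invariant subspaces of dimension at most $D$. On each such subspace, every positive $A$ satisfies $(\mathrm{Tr}A)^2/D\le\|A\|_2^2\le(\mathrm{Tr}A)^2$. Summing over the subspaces gives
$$\Big\|\sum\nolimits_j\hat K_j\Big\|_2^2\ge\frac{(D+1)^2}D\|\hat K_1\|_2^2.$$
However, $\mathrm{Tr}[K_{s_i}K_{s_j}]<\|K\|_2^2$ for $i\ne j$. Thus, the left side divided by $\|\hat K_1\|_2^2$ tends to $D+1$ as $n\to\infty$. We fix $n$ so large that no such decomposition exists.

Suppose that $\kappa(\Lambda_jG)\to\kappa(G)$ for a sequence of $q$-channels. The operations $\mathcal R_j\Lambda_j$ have Kraus operators of rank at most $D$, and such operations form a compact set by Carathéodory's theorem. By (4), a limit point fixes both $G_0$ and $G_1$.

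The Koashi–Imoto theorem [13] then gives a decomposition $\bigoplus_l\mathcal H_l\otimes\mathcal K_l$ in which $G_z=\bigoplus_lA_{z,l}\otimes\rho_l$ and every Kraus operator has the form $\bigoplus_l\mathbb I\otimes M_l$. Hence $\dim\mathcal H_l\le D$ for all $l$. Diagonalizing each $\rho_l$ contradicts the choice of $n$. ∎

### B. Amplifying the Gap

A $q$-decoder with feedback produces a CQ channel, whose output consists of all outcomes and the $q$ qubits left at the root. Let $\kappa_q(T)$ be the supremum of $\kappa$ over these channels, and let $F_q(T)$ be the infimum of $F$.

**Lemma 9.** *Let the root of $T$ have subtrees $T_1,\dots,T_N$, whose leaves may use different channels. For a check node, $\kappa_q(T)\le\prod_i\kappa_q(T_i)$. For a bit node, $F_q(T)\ge\prod_iF_q(T_i)$.*

*Proof:* Consider a check node. Until the root is visited, every operation acts within one subtree. Thus, given the transcript, the unnormalized pair $(\sigma,\delta)$ is a tensor product of pairs determined by the histories $h_i$ of the subtrees.

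Let $v_i(h_i)$ be the supremum of the final unnormalized $\kappa$ over all continuations within $T_i$. For any next operation with outcomes $y$, we have $\sum_yv_i(h_iy)\le v_i(h_i)$. Therefore, the sum of $\prod_iv_i(h_i)$ over transcripts never increases.

This sum starts at $\prod_i\kappa_q(T_i)$. Just before the root is visited, it equals the value of $\kappa$ for the decoder's state. The root operation cannot increase $\kappa$, by Lemma 6.

For a bit node, the pair of states for inputs 0 and 1 is a tensor product. The same argument applies to $F$, with the inequalities reversed. ∎

*Proof of Theorem 3:* In case (a), we use classical BP for commuting outputs. Otherwise, by Lemma 7, we measure the heralds and apply the BPQM of [3].

In case (b), take $G$ from Lemma 8, write $\kappa=\kappa(G)\le1$, and define
$$T=(G^{\boxplus N})^{\circledast M},\qquad M=\lceil(\kappa\kappa_*)^{-N/2}\rceil .$$
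Let $\omega$ be the sum of $N$ independent samples from the symmetric distribution $\mu_G/\kappa$. Jensen's inequality gives
$$\chi(G^{\boxplus N})=\kappa^N\,\mathbb E\,\mathrm{sech}(\omega/2)\ge\kappa^Ne^{-\mathbb E|\omega|/2}=\kappa^Ne^{-O(\sqrt N)}.$$
By (2),
$$F(T)\le\exp\!\big(-\tfrac12(\kappa/\kappa_*)^{N/2}e^{-O(\sqrt N)}\big)\to0,$$
and hence $P_{\rm H}(T)\to1$.

On the other hand, a decoder on $G$ implements a $q$-channel, so $\kappa_q(G)\le\kappa_*$. Lemma 9 and (2) give
$$F_q(T)\ge(1-\kappa_*^N)^M\ge1-M\kappa_*^N\to1 .$$
Thus $P_q^{\rm fb}(T)\to1/2$.

To obtain $T'$, attach a leaf to the root of $T$. Then $T'$ is unpunctured and $P_{\rm H}(T')\to1$. Apply Lemma 9 with the constant channel $(W_1,W_1)$ at the new leaf. It shows that, when the root value is 1, resetting the inputs of all other subtrees to 0 changes the decoder's output by $o(1)$ in total variation. After this change, the decoder is a measurement on one output of $W$. Therefore $P_q^{\rm fb}(T')\le P_{\rm H}(W)+o(1)$. ∎

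## V. Results for Qubit BSCQ Channels

Under the assumptions of Theorem 4, we can choose a basis in which
$$\sigma=\sigma_W=\mathrm{diag}(p,1-p),\qquad\delta=\delta_W=c\,\sigma^{1/2}X\sigma^{1/2},$$
where $\frac12<p<1$, $0<c<1$, and $X$ is the Pauli matrix $\sigma_{\rm x}$. Put $\omega_0=\log\frac p{1-p}$.

For a large integer $m$, define
$$R=\lceil C_1\log m\rceil,\quad \ell=2\lceil C_2\log m\rceil,\quad\eta=c^\ell,\quad M=\lceil m^8e^{R\omega_0}\rceil .$$
We choose $C_1$ and $C_2$ at the end, with $C_2$ large enough that $M\eta\le\frac12$. The letter $C$ denotes constants that depend only on $W$ and may change between occurrences. In particular, they do not depend on $C_1$ or $C_2$, although the threshold for $m$ may.

### A. A Subtree That Needs Many Qubits

The channel $A=W^{\boxplus\ell}$ splits into qubits, each spanned by a basis string and its complement. Give such a qubit the *label* $r$ if the two strings have weights $\ell/2\pm r$. Its normalized outputs are
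$$\tau_r^{1/2}(\mathbb I\pm\eta X)\tau_r^{1/2},\qquad\tau_r=\frac{\mathrm{diag}(e^{r\omega_0},e^{-r\omega_0})}{2\cosh r\omega_0}.$$
The label probabilities satisfy
$$\pi_0=\binom\ell{\ell/2}(p(1-p))^{\ell/2},\qquad\pi_r=\frac{\binom\ell{\ell/2+r}}{\binom{\ell}{\ell/2}}\,2\pi_0\cosh r\omega_0\quad(r\ge1).\tag{5}$$
Label 0 gives a binary symmetric channel in the eigenbasis of $X$. We define
$$G=(W\boxplus A^{\circledast k})^{\circledast m},\qquad k=\lceil m^6/\pi_0\rceil .$$

Branch $i$ contains one output of $W$, with Pauli operator $X_i$, and $k$ outputs of $A$, with Pauli operators $X_{il}$. Call a copy of $A$ *active* if its label is at most $R$. Let $\tau$ be the tensor product of all the states $\sigma_W$ and $\sigma_A$, and define
$$\Theta=\sum_iX_i\sum_{l\text{ active}}X_{il},\qquad B=\tau^{1/2}\Theta\tau^{1/2}.$$
We set $\Theta=0$ on the subspace where more than $M$ copies are active. The linearized channel $G^\circ$ has outputs $\tau\pm c\eta B$. From now on, $\mu$ and $f$ refer to $(\tau,B)$.

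**Lemma 10.** *We have $f(u)\le Cm^7$ for all real $u$, and*
$$d_{\rm B}^2(G_z,G_z^\circ)\le C\big(m^7\eta^2e^{-R\omega_0}+M^4\eta^4+2^{-M}\big).$$

*Proof:* Distinct terms $X_iX_{il}$ have disjoint matrix entries. By (5), each term contributes at most $C\pi_0$ to any one frequency, and all frequencies lie in $\omega_0\mathbb Z$. Since $mk\pi_0\le2m^7$, the bound on $f$ follows.

Next, replace every inactive qubit by $\tau_r$. By (2) and (5), this costs at most
$$mk\sum_{r>R}\pi_r\eta^2\,\mathrm{sech}^2(r\omega_0)\le Cm^7\eta^2e^{-R\omega_0}$$
in squared Bures distance. The expected number of active copies is at most $Cm^7e^{R\omega_0}$. By the Chernoff bound, their number exceeds $M$ with probability at most $2^{-M}$.

Otherwise, expansion in $\eta$ gives the state $\tau^{1/2}(\mathbb I\pm c\eta\Theta+\Xi)\tau^{1/2}$, where $\|\Xi\|\le(1+\eta)^M-1-M\eta\le(M\eta)^2$. By (2), removing $\Xi$ costs at most $4(M\eta)^4$. The triangle inequality completes the proof. ∎

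The following lemma is proved in Appendix A. There, $H(\sigma)$ denotes the entropy in bits.

**Lemma 11.** *We have $f(0)\ge1$. If $q\le mH(\sigma)/9$, then every $q$-channel $\Lambda$ satisfies $f(u_*)-f^\Lambda(u_*)\ge m^{-C}$ for some $|u_*|\le\log m$.*

### B. Spreading the Loss

The point $u_*$ depends on the decoder. To remove this dependence, we add a sibling subtree $S$, whose outcomes are unavailable when $G$ is compressed. Write $h=f*\mu_S$ and $h^\Lambda=f^\Lambda*\mu_S$. The profiles of $G^\circ\boxplus S$ and $(\Lambda G^\circ)\boxplus S$ are then $c^2\eta^2h$ and $c^2\eta^2h^\Lambda$.

**Lemma 12.** *There are a tree $S$ of length $O(\log m)$ and a number $m^{-C}\le\theta\le\frac12$ such that, for every $\Lambda$ in Lemma 11,*
$$h^\Lambda(u)\le(1-\theta)h(u)\qquad(|u|\le20\log m).$$
*Moreover, $m^{-C}\le h(0)\le Cm^7$ and $h(u)\le m^8h(0)$ for all $u$. The frequencies of $S$ are at most $C\log m$.*

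The proof is in Appendix B.

### C. Comparison and Polarization

Call a channel *$\xi$-weak* if $-\xi\sigma_V\preceq\delta_V\preceq\xi\sigma_V$. This property is preserved by quantum operations.

**Lemma 13.** *Let $V,V'$ be $\xi$-weak, with $\xi\le\frac12$ and $f_{V'}\le f_V$ pointwise. Consider any joint state of classical bits $Z,Z'$ and a quantum system $E$. Let $O$ and $O'$ be the outputs of $V$ and $V'$ on input $Z'$. Then*
$$I(Z;EO')\le I(Z;EO)+C\xi^3.$$

*Proof:* For $Y\in\{E,ZE\}$, the state of $YO$ is $\alpha_Y+\beta_Y$, where $\alpha_Y=\rho_Y\otimes\sigma_V$, $\beta_Y=\Delta_Y\otimes\delta_V$, and $-\rho_Y\preceq\Delta_Y\preceq\rho_Y$. In nats,
$$I(Z;O|E)=D(\alpha_{ZE}+\beta_{ZE}\|\alpha_{ZE})-D(\alpha_E+\beta_E\|\alpha_E).$$
Taylor's formula gives
$$D(\alpha+\beta\|\alpha)=\int_0^1(1-s)\,g_{\alpha+s\beta}(\beta)\,ds,\qquad g_\alpha(\beta)=\int_0^\infty\mathrm{Tr}\big[(\beta(\alpha+x)^{-1})^2\big]dx.\tag{6}$$
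The form $g_\alpha$ is decreasing and homogeneous of degree $-1$ in $\alpha$. Also, $-\xi\alpha\preceq\beta\preceq\xi\alpha$, so $g_\alpha(\beta)\le\mathrm{Tr}[\beta\alpha^{-1}\beta]\le\xi^2$. Hence
$$I(Z;O|E)=\Gamma(\sigma_V,\delta_V)+O(\xi^3),$$
where $\Gamma=\frac12g_{\alpha_{ZE}}(\beta_{ZE})-\frac12g_{\alpha_E}(\beta_E)$ and the implied constant is absolute.

The form $\Gamma(\sigma,\delta)$ is the second-order coefficient of a conditional mutual information. It is therefore nonnegative and decreases when a quantum operation is applied to $(\sigma,\delta)$. Thus, for every $s>0$, $\Gamma+s\chi$ is a monotone Riemannian metric.

By Petz's classification [10], in its integral form [22, Sec. 2.4], every such metric equals $\int_{[0,\infty]}\cosh(u/2)f(u)\,\nu(du)$. Here $\nu$ is a finite positive measure independent of $(\sigma,\delta)$, and the integrand at infinity is defined by its limit. So $\Gamma+s\chi$ is no larger for $V'$ than for $V$. Letting $s\to0$ completes the proof. ∎

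We also need a quantitative form of CQ polarization [16], [17]. Appendix C proves it using the potential-function method of [18].

**Lemma 14.** *Let $V,V^-$ be BSCQ channels with $I(V)-I(V^-)\ge\Delta>0$, and let $0<\zeta<\frac12$. There is a tree $P$ with at most $(2/(\Delta\zeta))^C$ leaves such that $I(P(V))\ge1-\zeta$ and $I(P(V^-))\le\zeta$. Here $P(V)$ is the tree with $V$ at its leaves, and $C$ is absolute.*

### D. Proof of Theorem 4

Take $m\ge9q/H(\sigma)$ sufficiently large, and put $U=G^\circ\boxplus S$. We first construct one channel whose profile dominates that of every compressed version of $U$.

Let $\Omega$ be the maximum of $20\log m$ and the largest frequency of $U$. Then $\Omega\le C(1+C_1)\log m$. Define a qubit BSCQ channel $Q$ by
$$\sigma_Q=\frac{\mathrm{diag}(1,e^{-\Omega})}{1+e^{-\Omega}},\qquad\delta_Q=c\eta\sqrt{h(0)/m}\;X .$$
Its profile is $c^2\eta^2g$, where
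$$g(u)\ge\frac{h(0)/m}{e^{|u|/2-\Omega}+e^{-|u|/2}}.$$
For $20\log m\le|u|\le\Omega$, we have $g(u)\ge m^9h(0)/2\ge h(u)$. For $|u|\ge\Omega$, we have $h(u)\le2h(\Omega)e^{-(|u|-\Omega)/2}\le g(u)$. Thus, Lemmas 6 and 12 imply
$$h^\Lambda\le(1-\theta)h+\theta g\quad\text{on }\mathbb R.\tag{7}$$

Let $U^-$ be the heralded mixture that uses $U$ with probability $1-\theta$ and $Q$ with probability $\theta$. By (7), its profile dominates that of every $(\Lambda G^\circ)\boxplus S$. All these channels are $\xi$-weak with $\xi\le\eta m^{C(1+C_1)}$. Our choice of $C_2$ will ensure $\xi\to0$.

Next, we compare Holevo informations. Let $N=\lceil1/(10\chi(U))\rceil\le\eta^{-2}m^C$ and $a(j)=I(U^{\circledast j})$. By (1) and (2), $a(N)\le\frac12$ and $a(40N)\ge\frac34$. Strong subadditivity makes $a$ concave, so each of its first $N$ increments is at least $1/(160N)$.

By (6), $I(Q)\le C\eta^2h(0)\Omega/m$, and hence $NI(Q)\to0$. Conditioning on the heralds and using subadditivity gives
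$$I\big((U^-)^{\circledast N}\big)\le a(N)-\frac\theta{160}+\theta NI(Q)\le a(N)-\frac\theta{200}.$$
Apply Lemma 14 to these two repetition channels with $\zeta=1/m$, and define
$$T_0=P\big((G\boxplus S)^{\circledast N}\big).$$
This tree contains $n_G\le\eta^{-2}m^C$ copies of $G$. Choose first $C_1$ and then $C_2$ so large that
$$n_G\big(m^7\eta^2e^{-R\omega_0}+M^4\eta^4+2^{-M}+\xi^3\big)\to0.$$
This is possible because the first term contributes at most $m^{C-C_1\omega_0}$, while the second and fourth contribute at most $\eta m^{C(1+C_1)}$. With these constants fixed, $T_0$ has length polynomial in $m$.

By Lemma 10, replacing every $G$ by $G^\circ$ changes the output states by $o(1)$ in Bures distance. After this replacement, the Holevo information is at least $1-1/m$. Hence $F(T_0)\to0$.

Now fix a $q$-decoder without feedback. Its action on the $j$-th copy of $G$ is a $q$-channel $\Lambda_j$. Its final output is therefore a function of the tree in which that copy is replaced by $\Lambda_jG$, for every $j$.

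Replace $G$ by $G^\circ$. Then use Lemma 13 to replace the channels $(\Lambda_jG^\circ)\boxplus S$ by $U^-$, one at a time. The decoder's Holevo information in this linearized model is at most $1/m+Cn_G\xi^3$. By (1), the fidelity of its actual output states tends to 1, uniformly over decoders.

Say that a tree has *quality* $x$ if its fidelity is at most $x$ and every $q$-decoder produces fidelity at least $1-x$. For large $m$, the tree $T_0$ has quality $2^{-11}$.

If $T_j$ has quality $x\le2^{-11}$, then $T_{j+1}=(T_j^{\boxplus6})^{\circledast6}$ has quality $x^2$. Indeed, by (1) and multiplicativity, its fidelity is at most $(12x)^3\le x^2$. Every decoder has $1-F\le6(2x)^3\le x^2$. After $\lceil\log_2(q+1)\rceil$ rounds, (1) gives both bounds in the theorem. Each round multiplies the length by 36, so the final length is polynomial in $q$. ∎

## VI. Conclusions

A fixed number of qubits per message suffices on all trees exactly for classical channels and heralded mixtures of pure-state channels. On every other binary-input channel, the worst-case gap to the Helstrom measurement is $1/2$. For symmetric qubit channels in this class, decoders without feedback need polynomially many qubits per message in the worst case.

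These results concern one-pass decoding of a single bit on specially constructed trees. They do not bound general circuit complexity, and they do not determine the gap for a given LDPC ensemble. We leave open whether Theorem 4 extends to feedback or to larger output dimensions.

## Appendix A: Proof of Lemma 11

Let $d=f-f^\Lambda$ and $\mathcal D=\int e^{-u^2/2}d(u)\,du$. Since $0\le d\le Cm^7$, the range $|u|>\log m$ contributes less than any inverse power of $m$. It therefore suffices to prove $\mathcal D\ge m^{-C}$.

### A. Fixing the Classical Data

A *configuration* specifies the two-dimensional subspace occupied by each copy of $A$, together with the sign $X_{il}=\pm1$ for each copy with label 0. In branch $i$, let $s_i$ be the sum of these signs and $n_i$ the number of copies with label 1.

Under $\tau$, the number of signs in each branch lies in $[m^6/2,2m^6]$ with high probability. Given this number, each value of $s_i$ has probability $O(m^{-3})$. The $n_i$ are independent binomial variables with mean $\Theta(m^6)$, and each is odd with probability tending to $1/2$. Thus, with probability at least $1/2$:

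- at most $M$ copies are active;
- the $|s_i|$ are distinct and nonzero, and $|s_i|,n_i\le Cm^6$;
- the set $\mathcal O=\{i:n_i\text{ is odd}\}$ has at least $m/4$ elements.

Such configurations contribute $\Omega(\sum_is_i^2)$ to $\mu(\{\omega_0\})$. This proves $f(0)\ge1$ for large $m$.

The pair $(\tau,B)$ is a direct sum over configurations. Appending the configuration to the output of $\Lambda$ only decreases $d$, and it makes $d$ an average of nonnegative conditional losses. We may therefore fix a configuration with the three properties above, at the cost of a factor of 2 in $\mathcal D$. The state $\tau$ is now a product of invertible qubit states.

### B. Approximately Preserved Operators

For an input operator $Z$, define the seminorm
$$e(Z)=\inf_{Z'}\max\big\{\|(Z'J-JZ)\tau^{1/2}\|_2,\ \|(Z'^\dagger J-JZ^\dagger)\tau^{1/2}\|_2\big\}.$$
Also put $\|Z\|_*=\max\{\|\tau^{-1/2}Z\tau^{1/2}\|,\|\tau^{1/2}Z\tau^{-1/2}\|\}$. We use two rules:
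$$e(Z_1Z_2)\le C\big(\|Z_1\|_*e(Z_2)+\|Z_2\|_*e(Z_1)\big),\tag{8}$$
$$e(e^{isK})\le|s|\,e(K)\qquad\text{if }K=K^\dagger\text{ and }[K,\tau]=0.\tag{9}$$

To prove (8), first let $Z$ be Hermitian. We can take $Z'$ Hermitian, with error $e=e(Z)$. Put $\Psi=J\tau^{1/2}$, and let $\Pi$ project onto the eigenvalues of $Z'$ with modulus greater than $2\|Z\|_*$. Then
$$\|\Pi Z'\Psi\|_2\le e+\|Z\|_*\|\Pi\Psi\|_2\le e+\tfrac12\|\Pi Z'\Psi\|_2.$$
So $(\mathbb I-\Pi)Z'$ has error at most $3e$. Splitting a general $Z$ into Hermitian parts gives an approximant of norm at most $4\|Z\|_*$ and error at most $6e(Z)$. Rule (8) follows from
$$(Z_1'Z_2'J-JZ_1Z_2)\tau^{1/2}=Z_1'(Z_2'J-JZ_2)\tau^{1/2}+(Z_1'J-JZ_1)\tau^{1/2}\,\tau^{-1/2}Z_2\tau^{1/2}$$
and the corresponding identity for the adjoints. Rule (9) is Duhamel's formula, since $e^{isK}$ commutes with $\tau^{1/2}$.

### C. Isolating Individual Qubits

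Write $\Theta=\sum_\omega\Theta_\omega$, where $\tau\Theta_\omega\tau^{-1}=e^\omega\Theta_\omega$ and $\omega\in\omega_0\mathbb Z$. Then
$$X_u=\sum_\omega\frac{\Theta_\omega}{2\cosh\frac{\omega-u}2},$$
and (3) gives $e(X_u)^2\le e^{|u|/2}d(u)$. With $\mathrm{sinc}\,x=\sin x/x$, define
$$\varphi(\omega)=e^{-(\omega-\omega_0)^2}\mathrm{sinc}\frac{\pi(\omega-\omega_0)}{\omega_0},\qquad\alpha(u)=\frac{\varphi(u+i\pi)+\varphi(u-i\pi)}{2\pi}.$$
The Fourier transform of $1/(2\cosh(u/2))$ is $\pi/\cosh\pi s$, so its convolution with $\alpha$ is $\varphi$. On $\omega_0\mathbb Z$, the function $\varphi$ is the indicator of $\omega_0$. Therefore
$$Y:=\Theta_{\omega_0}=\int\alpha(u)X_u\,du.$$
Since $|\alpha(u)|\le Ce^{-(u-\omega_0)^2}$, the Cauchy–Schwarz inequality gives $e(Y)\le C\sqrt{\mathcal D}$.

Let $a_i=|0\rangle\langle1|$ act on the output of $W$ in branch $i$. Let $L_i$ be the sum of the operators $|0\rangle\langle1|$ over the $n_i$ qubits with label 1. These have frequencies $\omega_0$ and $2\omega_0$, respectively, so
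$$Y=\sum_i(s_ia_i+L_ia_i^\dagger).$$
The commutator $K=[Y^\dagger,Y]$ commutes with $\tau$ and equals
$$K=\sum_i(L_i^\dagger L_i-s_i^2)|0\rangle\langle0|_i+(s_i^2-L_iL_i^\dagger)|1\rangle\langle1|_i .$$

The $L_i$ are spin ladder operators. Hence $L_i^\dagger L_i$ and $L_iL_i^\dagger$ commute and have integer spectra. The eigenvalues of their difference, and thus of their sum, have the parity of $n_i$. It follows that conjugation by $e^{i\pi K}$ multiplies $a_i$ by $(-1)^{n_i}$ and fixes $L_ia_i^\dagger$. Therefore
$$\tilde Y:=\tfrac12\big(Y-e^{i\pi K}Ye^{-i\pi K}\big)=\sum_{i\in\mathcal O}s_ia_i.$$

Conjugation by $e^{ix\tilde K}$, where $\tilde K=[\tilde Y,\tilde Y^\dagger]$, multiplies $a_i$ by $e^{2ixs_i^2}$ for $i\in\mathcal O$. Since the $s_i^2$ are distinct integers,
$$s_ia_i=\frac1{2\pi}\int_0^{2\pi}e^{-2ixs_i^2}\,e^{ix\tilde K}\tilde Ye^{-ix\tilde K}\,dx .$$
Every operator used in these two steps has frequency $0$ or $\pm\omega_0$ and norm at most $m^C$. Thus (8) and (9) give
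$$e(a_i)\le m^C\sqrt{\mathcal D}\qquad(i\in\mathcal O).\tag{10}$$

### D. Counting Qubits

Let $\Lambda_i$ be the operation on qubit $i$ obtained by preparing all other inputs of $\Lambda$ in their marginal under $\tau$. Apply (3) to $\Lambda_i$ and the pairs $(\sigma,\sigma_{\rm x})$ and $(\sigma,\sigma_{\rm y})$. The corresponding $X_u$ is a combination of $a_i$ and $a_i^\dagger$ with coefficients at most $Ce^{-|u|/2}$. The profile loss is therefore at most $Ce^{-|u|/2}e(a_i)^2$.

By (4), $\mathcal R_i\Lambda_i$ fixes $\sigma_{\rm x}$ and $\sigma_{\rm y}$ up to error $Ce(a_i)$. The identity is the only qubit operation that fixes both exactly. Let $E_i$ purify qubit $i$, and let $O$ be the output of $\Lambda$. Compactness and data processing give a constant $c'>0$ such that
$$e(a_i)\le c'\quad\Longrightarrow\quad H(E_i|O)\le-\tfrac12H(\sigma).$$
If this held for every $i\in\mathcal O$, strong subadditivity would give
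$$-q\le H(E_{\mathcal O}|O)\le\sum_{i\in\mathcal O}H(E_i|O)\le-\tfrac18mH(\sigma).$$
The first inequality holds because $O$ contains only $q$ qubits besides its classical register. This contradicts $q\le mH(\sigma)/9$. Hence $e(a_i)>c'$ for some $i$, and (10) proves the lemma. ∎

## Appendix B: Proof of Lemma 12

Let $j_0$ be a large constant, and define
$$S_j=W\circledast W^{\boxplus2j_0j},\qquad S=W^{\boxplus2K}\boxplus S_1\boxplus\dots\boxplus S_w .$$
Here $2^w=\Theta(\log m)$ is chosen below, and $K=\lceil21\omega_0^{-1}\log m\rceil+2w+1$.

Consider the part of $S_j$ where the second factor has label 0 and sign $+1$. It has weight at least $e^{-Cj}$, and its pair is proportional to $(\sigma+b\delta,\delta+b\sigma)$ with $b=c^{2j_0j}$. The eigenvalues of $\sigma+b\delta$ are
$$\tfrac12\pm\sqrt{(p-\tfrac12)^2+b^2c^2p(1-p)}.$$
As $b\to0$, the off-diagonal entry of $\delta+b\sigma$ in this eigenbasis stays bounded away from zero. Thus $\mu_{S_j}$ has mass at least $e^{-Cj}$ at each of $\pm(\omega_0+\gamma_j)$, where $\gamma_j=\Theta(b^2)$. We fix $j_0$ so that
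$$\gamma_1\le\tfrac1{100},\qquad\gamma_{j+1}\le\gamma_j/4,\qquad\gamma_j\ge e^{-Cj}.$$

Let $\mathcal E=\{\sum_{j\le w}\pm\gamma_j\}$, a set of $2^w$ points in $[-\frac1{50},\frac1{50}]$. The channel $W^{\boxplus2K}$ has mass at least $e^{-CK}$ at every $2l\omega_0$ with $|l|\le K$. Hence $\mu_S$ has mass at least $e^{-C(K+w^2)}\ge m^{-C}$ at every point
$$(w+2l)\omega_0+x,\qquad|l|\le K-w,\quad x\in\mathcal E .$$
Given $|u|\le20\log m$, choose $l$ so that $v=u-(w+2l)\omega_0$ is within $\omega_0$ of $u_*$. With $d=f-f^\Lambda$ and $\zeta=\max_{x\in\mathcal E}d(v+x)$, we obtain
$$h(u)-h^\Lambda(u)\ge m^{-C}\zeta.$$

It remains to bound $\zeta$ from below. By Definition 5 and Lemma 10, $d$ is analytic on the strip $|\mathrm{Im}\,z|\le2$ and bounded there by $Cm^7$. Since $d(u_*)\ge m^{-C}$, the two-constants theorem for harmonic measure gives
$$\max_{|z-v|\le1/2}|d(z)|\ge m^{-C'},$$
where $C'$ depends only on $W$.

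For each $x\in\mathcal E$, group the other points by the first sign in which they differ from $x$. This gives
$$\prod_{y\in\mathcal E\setminus\{x\}}|x-y|\ge\prod_j\gamma_j^{2^{w-j}}\ge e^{-C2^w}.$$
Lagrange interpolation on $v+\mathcal E$, with Hermite's remainder on the circle $|z-v|=2$, now yields
$$m^{-C'}\le e^{C2^w}\zeta+Cm^72^{-2^w}.$$
Choose $2^w=\Theta(\log m)$ so that the last term is at most $m^{-C'}/2$. Then $\zeta\ge m^{-C}$. Since $h\le Cm^7\kappa(S)\le Cm^7$, this proves the first claim and the bounds on $h(0)$.

Finally, the eigenvalues of $\sigma_{S_j}$ are at least $e^{-Cj}$, so its frequencies are at most $Cj$. Thus, the frequencies of $S$ are at most $C(K+w^2)\le C\log m$. A sample $\omega$ from $\mu_S/\kappa(S)$ satisfies $\mathbb E|\omega|\le C(\sqrt K+w^2)=o(\log m)$. Using $f(u)\ge e^{-|u|/2}f(0)$ and Jensen's inequality, we get $h(0)\ge\kappa(S)m^{-o(1)}$. Hence $h(u)\le m^8h(0)$. ∎

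## Appendix C: Proof of Lemma 14

For a BSCQ channel, $I(V\circledast V)+I(V\boxplus V)=2I(V)$ [16]. Thus, the Holevo information is a martingale when the two operations are applied at random. Put $x=I(V)$.

If $x\le\frac12$, then (1) gives $t^2\le\min\{4x,\frac56\}$. After seven check-node steps, the information is at most $\sqrt2\,t^{64}\le x/4$.

If $x\ge\frac12$, then $F^2\le\min\{2(1-x),\frac34\}$. After seven bit-node steps, one minus the information is at most $2F^{128}\le(1-x)/4$.

Let $\psi(x)=\sqrt{x(1-x)}$, so that $\psi''=-1/(4\psi^3)$. On the path just described, $\psi$ ends at least $\frac9{128}\psi(x)$ below its tangent at $x$. On all other paths, it ends on or below that tangent. Hence seven random steps multiply $\mathbb E\psi$ by at most $\lambda=1-9\cdot2^{-14}$.

Apply the same $7j$ random steps to $V$ and $V^-$, and let $y,y^-$ be the resulting informations. If no path has both $y\ge1-\zeta$ and $y^-\le\zeta$, then every path satisfies
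$$y-y^-\le\min\{y,1-y^-\}\le\frac{\psi(y)+\psi(y^-)}\zeta.$$
Taking expectations gives $\Delta\le\lambda^j/\zeta$. The least $j$ with $\lambda^j<\Delta\zeta$ therefore provides the required tree, which has $2^{7j}$ leaves. ∎
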